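\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Geo}{\mathrm{Geo}}

\title{Concentric mixtures of Mallows models for top-$k$ rankings:\\ a short proof of separation, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Collas and Irurozki that, in a mixture of two Mallows models with a common center, experts and non-experts differ in their expected mean distance to the sample. For complete rankings, we derive it with a better constant from one identity and the Cauchy--Schwarz inequality. For top-$k$ rankings, which the original argument does not cover, we prove it with the original constant when the center is also truncated to $k$ items, and we show that it fails otherwise. Their guarantees for clustering and for the Borda algorithm are false as stated, so they have no proof at full strength. We give counterexamples and short proofs of corrected versions. Finally, we prove in a few lines that the parameters are identifiable, however close the two dispersions are.
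\end{abstract}

\section{INTRODUCTION}

Preference data often consist of top-$k$ rankings: out of $n$ items, each voter reports only an ordered list of $k$ favorites. The Mallows model (MM)~\cite{mallows,FV} treats such a vote as a noisy copy of a consensus ranking $\sigma_0$, with a dispersion parameter $\theta$ that sets the noise level. A mixture of MM is \textit{concentric} if its components share the consensus. Collas and Irurozki~\cite{CI} studied the identifiability of these mixtures from top-$k$ rankings.

\paragraph{Real world motivation}
Suppose that a fraction $r$ of the voters are experts and that we do not know which ones. The proposal of~\cite{CI} is to score each of the $m$ votes $\sigma$ by its mean distance $\delta_\sigma$ to the others, since experts should score lower. Let $\gamma$ be an expert vote and $\beta$ a non-expert vote, and let $G$ and $B$ be their expected distances to the consensus. Three claims are made in~\cite{CI}; all our references are to its arXiv version.
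\begin{description}
\item[Gap] (Theorem 3 there). If $B\ge cG$ with $c\ge2$, then $\E[\delta_\beta-\delta_\gamma]$ is at least of order $crG$. The explicit bound derived and used there is $(c-2)rG$.
\item[Clustering] (Theorem 4 there). If moreover $c>2$, an $\mathcal O(m^2)$ algorithm separates the two populations with probability $1-\epsilon$ whenever $m>\frac12\big(\frac{n(n-1)}{(c-2)rG}\big)^2\log\frac2\epsilon$.
\item[Borda] (Theorem 7 there). The Borda algorithm orders two consecutive items correctly with a sample size that we recall in Equation~\eqref{eq:claimed}.
\end{description}

\paragraph{Our contributions}
Our main result is a simpler proof of the gap theorem, on which the separation method rests. Not all of the above claims are true, and we say below which ones we have had to change.
\begin{itemize}
\item We prove the gap theorem (Theorem~\ref{thm:gap}).
\begin{itemize}
\item For complete rankings we obtain $(c-2+1/c)rG$. This is at least $crG/4$ even at $c=2$, where the earlier bound vanishes. The proof is two paragraphs long and uses no lemma.
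\item For top-$k$ rankings we obtain $(c-2)rG$ when $B$ and $G$ are measured to the top-$k$ ranking of $\sigma_0$. When they are measured to the complete $\sigma_0$, as in the formula for the expected distance in~\cite{CI}, the claim is false. We prove it with $ck/(n-1)$ in place of $c$.
\end{itemize}
\item We show that no algorithm satisfies the clustering claim (Proposition~\ref{prop:no}). The algorithm of~\cite{CI} does succeed under an additional condition on the gap (Theorem~\ref{thm:cluster}).
\item We refute the Borda claim and prove a valid bound (Theorem~\ref{thm:borda}).
\item We prove identifiability directly, with no condition on $c$ (Theorem~\ref{thm:id}).
\end{itemize}

\paragraph{Related work}
The only earlier proof of the gap theorem that we know is the one in~\cite{CI}. It combines a two-sided bound from~\cite{korba}, a two-sided lemma on distances between the components, a result on pairwise marginals from~\cite{busa}, and a case distinction at $r=1/2$. It assumes without proof that the marginals of the two components are ordered. It also uses that every pair of items is ranked one way or the other, which holds only for complete rankings. For complete rankings we keep its expansion of the distance over pairs, prove the ordering of the marginals, and drop the other steps.

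Our tools are classical. The independence of the inversion vector is in~\cite{FV}, and the fact that consecutive items of a Mallows ranking are again Mallows can be found in~\cite{BP}. Lemma~\ref{lem:swap} is a version with ties of the transposition property of Kendall's distance~\cite{CFV}. The pairing in the proof of Lemma~\ref{lem:mono} is the usual argument for functions decreasing in transposition~\cite{HPS}. Up to sign and a constant, the function $f$ in that lemma is the ranking depth of~\cite{depth}, where local monotonicity and concentration of the empirical depth are shown for complete rankings. The proof of Theorem~\ref{thm:id} is Prony's method~\cite{prony}.

For complete rankings, general Mallows mixtures are learned in~\cite{awasthi,LM}, and Borda is analyzed in~\cite{CPS,SRM}. For complete rankings and fixed $\theta$, the bound of~\cite{SRM} is logarithmic in $n$, and hence better than ours.

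Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:stats} states three lemmas on top-$k$ rankings. Section~\ref{sec:id} contains the theorems and counterexamples, and Section~\ref{sec:concl} concludes. The proofs follow in the supplementary material.

\section{PRELIMINARIES}\label{sec:prelim}

For a permutation $\sigma\in S_n$, the rank of item $i$ is $\sigma(i)$. Fix $1\le k\le n-1$. The top-$k$ ranking of $\sigma$ is the function $x(i)=\min\{\sigma(i),k+1\}$, and item $i$ is \textit{listed} if $x(i)\le k$. Complete rankings are the case $k=n-1$. We write $\bar\sigma_0$ for the top-$k$ ranking of $\sigma_0$. As in~\cite{CI}, we use Kendall's distance with no penalty for ties~\cite{fagin},
\[
d(x,y)=\#\{(u,v): x(u)<x(v),\ y(u)>y(v)\}.
\]
In a counted pair, $u$ is listed in $x$ and $v$ is listed in $y$. So two top-$k$ rankings are at distance at most $L=\min\{k^2,n(n-1)/2\}$.

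The model $M(\sigma_0,\theta)$ gives $\sigma\in S_n$ probability proportional to $q^{d(\sigma,\sigma_0)}$, where $q=\exp(-\theta)$. For $\theta=\infty$ it is the point mass at $\sigma_0$. We name the items so that $\sigma_0$ is the identity $e$.

Let $\Geo(q,\ell)$ be the distribution on $\{0,\dots,\ell\}$ with weights proportional to $q^v$. It is stochastically increasing in $q$ and in $\ell$, because the likelihood ratios are monotone. The inversion vector $V_i(\sigma)=\#\{j>i:\sigma(j)<\sigma(i)\}$ is a bijection from $S_n$ to $\prod_i\{0,\dots,n-i\}$, and its entries sum to $d(\sigma,e)$. Under the MM the entries are therefore independent, with $V_i\sim\Geo(q,n-i)$~\cite{FV}.

Since $d(\sigma^{-1},e)=d(\sigma,e)$, the same holds for $C_t=V_t(\sigma^{-1})$. The item in place $t$ is the $(C_t+1)$-th smallest of the items not placed earlier. Thus a top-$k$ ranking $x$ is equivalent to its \textit{code} $(C_1,\dots,C_k)$, and
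\begin{equation}\label{eq:p}
d(x,e)=C_1+\dots+C_k,\qquad p_\theta(x)=q^{d(x,e)}/\psi(\theta),
\end{equation}
where $p_\theta(x)$ is the probability of $x$ and $\psi(\theta)$ is a normalizing constant. The distance $d(x,e)$ takes every integer value from $0$ to $N=\sum_{t=1}^k(n-t)$.

A concentric mixture is $p=rp_{\theta_g}+(1-r)p_{\theta_b}$ with $0\le\theta_b<\theta_g<\infty$. A sample consists of $m$ independent votes from $p$.

\section{TOP-$k$ DISTANCES UNDER THE MALLOWS MODEL}\label{sec:stats}

In this section, we collect what is needed to handle unlisted items. A reader interested only in the gap theorem for complete rankings can skip it. Let $x^{ab}$ be the ranking $x$ with items $a$ and $b$ exchanged.

\begin{lem}\label{lem:swap}
If $x(a)<x(b)$ and $y(a)<y(b)$, then $d(x^{ab},y)\ge d(x,y)+1$. In particular, if $a<b$ and $x(a)<x(b)$, then $p_\theta(x^{ab})\le q\,p_\theta(x)$.
\end{lem}

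Raising one entry of the code is such an exchange, which leads to the next result. Its second part is used only for clustering.

\begin{lem}\label{lem:mono}
Let $\tau$ be a top-$k$ ranking from any mixture of MM centered at $e$, and let $f(x)=\E[d(x,\tau)]$.
\begin{itemize}
\item[(i)] $f(x)$ is nondecreasing in each entry of the code of $x$. Hence $\E[f(\sigma)]$, for $\sigma\sim p_\theta$, is nonincreasing in $\theta\in[0,\infty]$.
\item[(ii)] Changing one entry of the code changes $f$ by at most $3k$.
\end{itemize}
\end{lem}

On top-$k$ rankings, $d$ violates the triangle inequality~\cite{fagin}. The one instance of it that we need still holds in expectation.

\begin{lem}\label{lem:triangle}
For independent top-$k$ rankings $\sigma,\sigma'\sim p_\theta$,
\[
\E[d(\sigma,\sigma')]\le2\,\E[d(\sigma,\bar\sigma_0)]
\qquad\text{and}\qquad
\tfrac{k}{n-1}\E[d(\sigma,\sigma_0)]\le\E[d(\sigma,\bar\sigma_0)]\le\E[d(\sigma,\sigma_0)].
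\]
\end{lem}

\section{IDENTIFIABILITY OF CONCENTRIC MIXTURES}\label{sec:id}

We first ask how well the voters can be told apart, and then whether the parameters can be recovered.

\subsection{Separating the two sub-populations}

Let $\beta\sim p_{\theta_b}$ and $\gamma\sim p_{\theta_g}$, and put
\[
B=\E[d(\beta,\sigma_0)],\quad G=\E[d(\gamma,\sigma_0)],\quad
\bar B=\E[d(\beta,\bar\sigma_0)],\quad \bar G=\E[d(\gamma,\bar\sigma_0)].
\]
For complete rankings, $\bar B=B$ and $\bar G=G$. The score $\delta_\sigma$ is the mean distance from $\sigma$ to the other $m-1$ votes. Given $\sigma=x$, its expectation is $f(x)=\E[d(x,\tau)]$ with $\tau\sim p$. The gap is therefore
\[
\Gamma=\E[\delta_\beta-\delta_\gamma]=\E[f(\beta)]-\E[f(\gamma)].
\]

\begin{thm}\label{thm:gap}
Let $r\in[0,1]$ and $c\ge2$.
\begin{itemize}
\item[(i)] For complete rankings, $B\ge cG$ implies $\Gamma\ge(c-2+1/c)\,rG\ge crG/4$.
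\item[(ii)] For every $k$, we have $\Gamma\ge r(\bar B-2\bar G)$. Consequently,
\[
\bar B\ge c\bar G\ \Longrightarrow\ \Gamma\ge(c-2)\,r\bar G,
\qquad\quad
B\ge cG\ \Longrightarrow\ \Gamma\ge\Big(\frac{ck}{n-1}-2\Big)rG.
\]
\end{itemize}
\end{thm}

A loss in the last implication is unavoidable. Take $k=1$, $r=1/2$, $\theta_b=0$, $\theta_g=\log2$ and $n\ge5$. Then $B=(n-1)/2$ and $G\le1$, so $c=B/G$ is at least $2$ and $crG=(n-1)/4$. But $\Gamma\le L=1$. So the gap claim, read with the complete center, fails for every choice of the implied constant.

A gap between expectations does not by itself separate individual votes. The proof of the clustering claim applies Hoeffding's inequality to the terms of $\delta_\sigma$ as if they were independent. They are independent only given $\sigma$, so $\delta_\sigma$ approaches the random value $f(\sigma)$ and not its mean. No other algorithm can rescue the claim.

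\begin{prop}\label{prop:no}
Let $0<r<1$ and $\eta=\sum_x\min\{rp_{\theta_g}(x),(1-r)p_{\theta_b}(x)\}>0$. Any algorithm, even one that knows all the parameters, mislabels each given voter with probability at least $\eta$. It returns the true partition of the sample with probability at most $2(1-\eta)^m$.
\end{prop}

For example, $n=2$, $k=1$, $r=1/2$, $\theta_g=\log8$ and $\theta_b=\log2$ give $G=1/9$, $B=1/3$, $c=3$ and $\eta=7/18$. The clustering claim says that the success probability tends to $1$ as $m$ grows, whereas it tends to $0$.

The missing ingredient is the concentration of $f(\sigma)$, and Lemma~\ref{lem:mono}(ii) supplies it. We keep the single linkage algorithm of~\cite{CI}: compute all the scores with $\mathcal O(m^2)$ distance evaluations, sort them, and cut at the largest difference between consecutive scores.

\begin{thm}\label{thm:cluster}
Let $\epsilon\in(0,1)$, and let $\Gamma_0>0$ be a lower bound on $\Gamma$, such as one from Theorem~\ref{thm:gap}. Single linkage returns the true partition with probability at least $1-\epsilon-r^m-(1-r)^m$, provided that
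\begin{equation}\label{eq:conditions}
m-1\ge32\Big(\frac{L}{\Gamma_0}\Big)^2\log\frac{4m}{\epsilon}
\qquad\text{and}\qquad
\Gamma_0^2\ge288\,k^3\log\frac{4m}{\epsilon}.
\end{equation}
\end{thm}

The first condition has the form of the one in~\cite{CI}, with a union bound over the voters. The second is additional. It bounds $m$ from above, as some condition must by Proposition~\ref{prop:no}. We do not claim that it is sharp.

Both conditions can be met. Let $\theta_b=0$ and fix $\theta_g$. A uniform vote reverses each of the $N\ge kn/2$ pairs ordered by $\bar\sigma_0$ with probability $N/(n(n-1))$, so $\bar B\ge k^2/4$. Also $\bar G\le G\le k/(\exp(\theta_g)-1)$ by Equation~\eqref{eq:p}. For large $k$ we may thus take $\Gamma_0=rk^2/8$. Then~\eqref{eq:conditions} holds, whatever $n$ is, once $m$ and $k$ both exceed a constant multiple of $r^{-2}\log(4m/\epsilon)$.

\subsection{Recovering the consensus ranking and the other parameters}

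Borda sorts the items by increasing total rank in the sample. According to~\cite{CI}, for a single MM it orders items $i$ and $i+1$ correctly with probability $1-\epsilon$ from
\begin{equation}\label{eq:claimed}
\mathcal O\bigg(n^2\log\frac1\epsilon\,\Big(\frac{k^2(1-q)^2}{1-q^n}-i\Delta^{1k}\Big)^{-2}\bigg)
\end{equation}
votes, where $\Delta^{1k}$ is a difference of two probabilities. For $k=n-1$, $i=1$ and fixed $q\in(0,1)$, this is $\mathcal O(n^{-2}\log(1/\epsilon))$. However, each vote reverses items $1$ and $2$ with probability $q/(1+q)$, and Borda errs if all the votes do. Hence $m\ge\log(1/\epsilon)/\log(1+1/q)$ is necessary for every $n$, which contradicts~\eqref{eq:claimed}. Lemma~\ref{lem:swap} gives the following replacement.

\begin{thm}\label{thm:borda}
Consider a MM, or a concentric mixture, whose dispersions are all at least $\theta\in(0,\infty)$. Let $\rho_i>0$ be the probability that a vote lists at least one of $i$ and $i+1$. Borda puts $i$ strictly ahead of $i+1$ with probability at least $1-\epsilon$ when
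\[
m\ge\frac{2k\log(1/\epsilon)}{\rho_i\,(1-\exp(-\theta/2))^2}.
\]
\end{thm}

By a union bound, Borda returns $\sigma_0$ with probability at least $1-\epsilon$ if this holds for every $i$ with $\epsilon/n$ in place of $\epsilon$. The factor $1/\rho_i$ reflects the fact that, with probability at least $1-m\rho_i$, neither item is ever listed.

Finally, identifiability itself does not require labeling the voters.

\begin{thm}\label{thm:id}
Let $n\ge4$, or $(n,k)=(3,2)$. Among concentric mixtures with $0<r<1$, the distribution of the top-$k$ ranking determines $\sigma_0$, $\theta_g$, $\theta_b$ and $r$.
\end{thm}

\section{CONCLUSIONS}\label{sec:concl}

We have given a short proof that experts and non-experts differ in expected mean distance, and we have extended it to top-$k$ rankings. The ratio $c$ controls this gap, but the condition $c>2$ does not make individual votes separable. For that, it suffices that the gap also exceed the fluctuations of a single score. Identifiability needs neither condition.

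A natural next step is to find the sharp form of the second condition in~\eqref{eq:conditions}. Ours does not cover two fixed positive dispersions, for which the gap is $\mathcal O(k)$.

\appendix
\section*{SUPPLEMENTARY MATERIAL}

\section{Proof of Lemma~\ref{lem:swap}}

\begin{proof}
The pair $\{a,b\}$ becomes discordant. For each other item $z$, we collect the ordered pairs $(a,z),(b,z)$ in one term and $(z,a),(z,b)$ in another. This gives
\begin{equation}\label{eq:swap}
\begin{split}
d(x^{ab},y)-d(x,y)=1&+\sum_{z\ne a,b}\I[x(a)<x(z)\le x(b)]\;\I[y(a)\le y(z)<y(b)]\\
&+\sum_{z\ne a,b}\I[x(a)\le x(z)<x(b)]\;\I[y(a)<y(z)\le y(b)],
\end{split}
\end{equation}
which is at least $1$. For the second claim, take $y=e$ and use Equation~\eqref{eq:p}.
\end{proof}

\section{Proof of Lemma~\ref{lem:mono}}

\begin{proof}
(i) Raise the entry $C_t$ of the code of $x$ by one. The item $a$ in place $t$ is replaced by the next larger available item $b$. Among the items that remain, $a$ takes the relative position that $b$ had. So the new ranking is $x^{ab}$, with $a<b$ and $x(a)<x(b)$.

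The function $\Phi(y)=d(x^{ab},y)-d(x,y)$ satisfies $\Phi(y^{ab})=-\Phi(y)$. Pairing $y$ with $y^{ab}$ gives
\begin{equation}\label{eq:pair}
f(x^{ab})-f(x)=\E[\Phi(\tau)]=\sum_{y:\,y(a)<y(b)}\big(\Pp(\tau=y)-\Pp(\tau=y^{ab})\big)\,\Phi(y).
\end{equation}
Both factors in each term are nonnegative by Lemma~\ref{lem:swap}. The claim about $\theta$ follows because the entries of the code are independent and stochastically increasing in $q$.

(ii) Let $h(s)=2s$ for $s\le k$, and $h(k+1)=3k$. Suppose that $y(a)<y(b)$. In~\eqref{eq:swap}, each of the $y(b)-y(a)-1$ items strictly between $a$ and $b$ in $y$ contributes at most $2$. Any other contributing item is tied with $b$ in $y$, appears only in the second sum, and is one of the at most $k-1$ items other than $a$ listed in $x$. Therefore
\[
\Phi(y)\le2(y(b)-y(a))-1+(k-1)\,\I[y(b)=k+1]\le h(y(b))-h(y(a)).
\]
The last expression also changes sign when $y$ is replaced by $y^{ab}$. Inserting it in~\eqref{eq:pair} and undoing the pairing, we get
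\[
0\le f(x^{ab})-f(x)\le H(b)-H(a),\qquad\text{where } H(u)=\E[h(\tau(u))]\in[0,3k].
\]
When $C_t$ is raised repeatedly, the item $b$ of one step is the item $a$ of the next. The bounds telescope to at most $3k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:triangle}}

\begin{proof}
Let $W_i(x)=\#\{j>i:x(j)<x(i)\}$ and $w_i=\E[W_i(\sigma)]$. Then
\[
\E[d(\sigma,\bar\sigma_0)]=w_1+\dots+w_k,\qquad \E[d(\sigma,\sigma_0)]=w_1+\dots+w_{n-1}.
\]
In the underlying complete ranking, item $i$ takes the $(V_i+1)$-th place left free by the items $1,\dots,i-1$. Hence $W_i=\min\{V_i,K_i\}$, where $K_i$ is the number of these free places among the first $k$. As $K_i$ is a function of $V_1,\dots,V_{i-1}$, we have $w_i=\sum_{s\ge1}\Pp(V_i\ge s)\,\Pp(K_i\ge s)$. Both factors are nonincreasing in $i$, so $w_1\ge\dots\ge w_{n-1}\ge0$. This proves the second claim.

If two votes disagree on a pair $i<j$, then one of them lists $i$ and the other puts $j$ ahead of $i$. Thus
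\[
d(\sigma,\sigma')\le\sum_{i\text{ listed in }\sigma}W_i(\sigma')+\sum_{i\text{ listed in }\sigma'}W_i(\sigma).
\]
Each sum runs over $k$ items chosen independently of the summands, so its expectation is at most $w_1+\dots+w_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}

\begin{proof}[Proof of (i)]
Fix items $i<j$, and let $g$ and $b$ be the probabilities that $\gamma$ and $\beta$ reverse them. We first check that $0<g\le b\le1/2$. Rearranging the items $i,\dots,j$ among their places does not change the number of inversions that involve other items, so their relative order follows a MM with the same $q$. Build this order from that of the items strictly between $i$ and $j$: insert $j$ with $U$ items behind it, and then $i$ with $U'$ items ahead of it. This adds $U+U'$ inversions, so $U\sim\Geo(q,j-i-1)$ and $U'\sim\Geo(q,j-i)$ are independent. The pair is reversed exactly when $U+U'\ge j-i$. The probability of this event increases with $q$, and it equals $1/2$ at $q=1$ by symmetry.

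A vote from the mixture reverses the pair with probability $t=rg+(1-r)b$. So the pair contributes $t+(1-2t)\,\I[x(j)<x(i)]$ to $f(x)$. Since $b\le1/2$, we have $1-2t\ge r(1-2g)\ge r(1-g/b)$. Now sum over all pairs, noting that $\sum b=B$ and $\sum g=G$. By Cauchy--Schwarz,
\[
\Gamma=\sum(b-g)(1-2t)\ \ge\ r\sum\frac{(b-g)^2}{b}\ \ge\ r\,\frac{(B-G)^2}{B}\ \ge\ crG\Big(1-\frac1c\Big)^2 .
\]
Finally, $c(1-1/c)^2=c-2+1/c$, and $(1-1/c)^2\ge1/4$ for $c\ge2$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $D(\theta,\theta')$ be the expected distance between independent votes from $p_\theta$ and $p_{\theta'}$. It is symmetric, and nonincreasing in each argument by Lemma~\ref{lem:mono}(i). Hence
\begin{align*}
\Gamma&=r\big(D(\theta_b,\theta_g)-D(\theta_g,\theta_g)\big)+(1-r)\big(D(\theta_b,\theta_b)-D(\theta_g,\theta_b)\big)\\
&\ge r\big(D(\theta_b,\infty)-D(\theta_g,\theta_g)\big)\ \ge\ r(\bar B-2\bar G),
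\end{align*}
where the last step uses $D(\theta_b,\infty)=\bar B$ and Lemma~\ref{lem:triangle}. The same lemma gives $\bar B\ge kB/(n-1)$ and $\bar G\le G$, and both implications follow.
\end{proof}

\section{Proof of Proposition~\ref{prop:no}}

\begin{proof}
Given the votes $x_1,\dots,x_m$, the labels are independent. The likelier label of voter $s$ has conditional probability
\[
P_s=\max\{rp_{\theta_g}(x_s),(1-r)p_{\theta_b}(x_s)\}/p(x_s).
\]
The variables $P_s$ are independent with mean $1-\eta$. So a guess of one label is right with probability at most $1-\eta$, and a guess of all the labels is right with probability at most $\E[\prod_sP_s]=(1-\eta)^m$. A partition corresponds to at most two labelings.
\end{proof}

\section{Proof of Theorem~\ref{thm:cluster}}

\begin{proof}
We use McDiarmid's inequality~\cite{mcd}: if a function $F$ of $\ell$ independent variables changes by at most $\alpha$ when one variable is changed, then $\Pp(|F-\E F|\ge t)\le2\exp(-2t^2/(\ell\alpha^2))$.

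Fix a voter, with vote $\sigma$. Let $\mu=\E[f(\gamma)]$ if the voter is an expert, and $\mu=\E[f(\beta)]$ otherwise. Given $\sigma$, apply the inequality to the other votes, with $\ell=m-1$ and $\alpha=L/(m-1)$. Given the voter's label, apply it to the code of $\sigma$, with $\ell=k$ and $\alpha=3k$ by Lemma~\ref{lem:mono}(ii). We obtain
\[
\Pp\Big(|\delta_\sigma-f(\sigma)|\ge\frac\Gamma8\Big)\le2\exp\Big(-\frac{(m-1)\Gamma^2}{32L^2}\Big),
\qquad
\Pp\Big(|f(\sigma)-\mu|\ge\frac\Gamma8\Big)\le2\exp\Big(-\frac{\Gamma^2}{288k^3}\Big).
\]
By~\eqref{eq:conditions}, each bound is at most $\epsilon/(2m)$. So with probability at least $1-\epsilon$, every voter has $|\delta_\sigma-\mu|<\Gamma/4$. Scores in the same group then differ by less than $\Gamma/2$, while every non-expert score exceeds every expert score by more than $\Gamma/2$. The cut is therefore correct unless one group is empty, which has probability $r^m+(1-r)^m$.
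\end{proof}

\section{Proof of Theorem~\ref{thm:borda}}

\begin{proof}
For a vote $x$, let $Z=x(i+1)-x(i)$, so that $|Z|\le k$ and $\Pp(Z\ne0)=\rho_i$. Put $q=\exp(-\theta)$ and $u=q^{1/(2k)}$. Lemma~\ref{lem:swap}, applied to each component, gives $\Pp(Z=-z)\le q\,\Pp(Z=z)$ for $z>0$. Hence $\Pp(Z>0)\ge\rho_i/2$, and
\[
1-\E[u^Z]\ \ge\ \sum_{z=1}^k\Pp(Z=z)\,(1-u^z)(1-qu^{-z})\ \ge\ \frac{\rho_i(1-\sqrt q)^2}{2k}.
\]
The second step uses $1-u^z\ge1-u\ge(1-u^k)/k$ and $qu^{-z}\le u^k=\sqrt q$. Borda fails only if the sum of the $m$ independent copies of $Z$ is at most $0$. By Markov's inequality, this has probability at most
\[
\E[u^Z]^m\le\exp\big(-m\rho_i(1-\sqrt q)^2/(2k)\big)\le\epsilon.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:id}}

\begin{proof}
Let $q_g=\exp(-\theta_g)$ and $q_b=\exp(-\theta_b)$, so that $0<q_g<q_b\le1$. The item of consensus rank $i$ is listed first with a probability that is a fixed positive combination of $q_g^{i-1}$ and $q_b^{i-1}$. This is strictly decreasing in $i$, so $p$ determines $\sigma_0$.

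By Equation~\eqref{eq:p}, each vote at distance $\ell$ from $\sigma_0$ has probability $a_\ell=A_gq_g^\ell+A_bq_b^\ell$, where $A_g=r/\psi(\theta_g)$ and $A_b=(1-r)/\psi(\theta_b)$. Our assumption gives $N\ge3$, so $p$ determines $a_0,\dots,a_3$. These satisfy
\[
a_{\ell+2}=(q_g+q_b)\,a_{\ell+1}-q_gq_b\,a_\ell,\qquad\ell=0,1.
\]
This is a linear system in $q_g+q_b$ and $q_gq_b$, with determinant $a_0a_2-a_1^2=A_gA_b(q_g-q_b)^2\ne0$. It therefore determines $q_g<q_b$. Finally, $r=\psi(\theta_g)(q_ba_0-a_1)/(q_b-q_g)$.
\end{proof}

\end{document}
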